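# NeuMiss networks under missingness at random: a cutoff at logarithmic depth

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Gaussian linear model, the Bayes predictor is the same whether values are missing completely at random (MCAR) or at random (MAR). NeuMiss networks approximate this predictor by alternating linear maps with multiplications by the mask, and their original analysis gives one dimension-free error bound for both cases. We ask whether the two cases need the same depth, and prove that they do not. For $d$ features with condition number $\kappa$, the worst case under MAR has a **cutoff** at depth
$$L^\star=\frac{\log d}{2\log(1/q)},\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$
Beyond $L^\star$, an explicit network of width $d$ approaches the Bayes risk under every MAR mechanism. At depth $L^\star-O(\log\log d)$, one mechanism makes every network, of any width, asymptotically **no better than a constant**. It does the same to all tree ensembles of that depth. This mechanism uses only nearly fair coins, and its mask has exactly the law of independent fair coins. The dimension-free bound is therefore false under MAR. We repair it with one factor, the **mutual information** between the data and the mask.

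## 1 Introduction

Likelihood methods treat MCAR and MAR alike, since the mechanism is ignorable in both [1]. The same holds for optimal prediction: changing one MAR mechanism for another leaves the Bayes predictor unchanged [2, 3]. A practical learner only approximates that predictor, and it is less clear that the cost of approximation is unchanged.

Le Morvan et al. [4] provide a setting in which this can be decided. Their NeuMiss network inverts the observed covariance iteratively, with one multiplication by the mask per layer. Their Proposition 3.1 states that, under MCAR or MAR, the error decays geometrically with depth, with constants free of the dimension. Their MCAR and MAR simulations give similar results. Later work adds a nonlinear head [5] or modifies the recursion [3].

Other approximations have been studied as well. Bertsimas et al. [6] let regression coefficients be polynomials in the mask. Ayme et al. [7, 8] show that zero imputation has a small bias in high dimension when features are redundant, under MCAR and some latent-variable mechanisms. There are also signs that MAR is harder than MCAR. Pairwise likelihoods need a correction under MAR [9], and Näf et al. [10] show that MAR allows substantial distribution shifts between patterns. We know of no lower bound on the depth needed for prediction under MAR.

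We determine this depth. Our contributions are the following.

- We bound the excess risk of an explicit NeuMiss network of depth $L$ by a multiple of $q^{2L}(1+I(X;M))$, under every MAR mechanism.
- We prove a lower bound that **matches the resulting depth, including its leading constant**. It holds for every predictor of low interaction order, even one fitted to the true mechanism with unlimited data.
- We deduce that the MAR case of [4, Proposition 3.1] is false, and that no choice of weights or width restores a dimension-free guarantee.
- For features in many independent blocks with any common covariance, we give the **exact limit** of the worst-case performance at each interaction order.
- We show that two classical kinds of MAR, including the one simulated in [4], do admit a dimension-free depth.

## 2 Predictors of bounded order with missing values

**Notations.** The mask is $M\in\{0,1\}^d$, with $M_j=1$ when $X_j$ is missing. For a pattern $m$ we put $\bar m=1-m$ and $\sigma_j=1-2m_j$, and write $obs$ and $mis$ for its observed and missing indices. The incomplete vector is $\widetilde X\in(\mathbb R\cup\{\mathtt{NA}\})^d$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Logarithms are natural. The mutual information satisfies $I(X;M)\le d\log2$, and it vanishes exactly under MCAR.

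### 2.1 Problem statement: one Bayes predictor, many mechanisms

**Assumption 1 (Gaussian linear model).** $X\sim\mathcal N(0,\Sigma)$ and $Y=\langle\beta,X\rangle$, with $\beta\neq0$. The condition number of $\Sigma$ is at most $\kappa$, where $\kappa>1$.

Means can be absorbed by the predictor, and independent noise in $Y$ adds the same constant to every risk, so we omit both.

**Assumption 2 (MAR).** For each $m$, the probability $P(M=m\mid X)$ is a function of $X_{obs(m)}$.

Let $V=\operatorname{Var}Y$. We score a predictor by $R^2(f)=1-\mathbb E[(Y-f(\widetilde X))^2]/V$. Let $G(m)$ be the matrix $(\Sigma_{obs})^{-1}$ padded with zeros, and let $\bar G=\mathbb E\,G(M)$.

Under MAR, the law of $X_{mis}$ given $(X_{obs},M)$ is the usual Gaussian conditional law. This gives the Bayes predictor [4, Proposition 2.1], and averaging the conditional variance gives its score:
$$f^\star=f^\star_\beta=\langle G(M)\Sigma\beta,X\rangle,\qquad V\,R^2(f^\star)=\mathbb E[(f^\star)^2]=\beta^\top\Sigma\bar G\Sigma\beta. \tag{1}$$
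Moreover, $R^2(f^\star)-R^2(f)=\mathbb E[(f-f^\star)^2]/V$ for every $f$.

Call a MAR mechanism **balanced** if $M$ is uniform on $\{0,1\}^d$. Masking each entry by a fair coin is one example. By (1), all balanced mechanisms have the same Bayes predictor and the same Bayes risk. Our lower bounds use only balanced mechanisms.

### 2.2 NeuMiss networks and interaction order

A NeuMiss network of depth $L$ computes
$$h_0=\bar m\odot x,\qquad h_j=\bar m\odot(W_jh_{j-1})+h_0\quad(1\le j<L),$$
$$f=\langle w,\;h_0+m\odot(W_Lh_{L-1})\rangle. \tag{2}$$
This is Figure 1 of [4], with $S^{(0)}=W_1+Id$.

The lower bounds concern a much larger class. The predictors of **order** at most $k$ are
$$\mathcal F_k=\Big\{\sum_{|T|\le k}f_T(\widetilde X_T):\ \text{each } f_T \text{ square integrable}\Big\}.$$
Multiplying by one mask entry raises the order by at most one. Hence $\mathcal F_{L+1}$ contains every network made of affine maps and $L$ layers of mask multiplications, whatever its width, biases and skip connections.

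The class $\mathcal F_k$ also contains all polynomials of degree $k$ in the mask and the constant-imputed data. It contains all sums of decision trees of depth $k$ in which each split reads one coordinate of $\widetilde X$.

## 3 The depth required under MAR

All proofs are in the Supplementary Materials.

### 3.1 Insight: a mechanism can imitate the response

Take $B$ independent pairs of standard Gaussian features with correlation $\rho\ne0$, and let $Y$ be the sum of all features. For one pair, put
$$\psi=\frac{2(1+\rho)}{\rho}\,\big(\sigma_1\bar M_2X_2+\sigma_2\bar M_1X_1\big).$$
Under fair-coin masking, a direct computation gives
$$\mathbb E[\psi\mid\widetilde X_i]=(1+\rho)\bar M_iX_i=\mathbb E[X_1+X_2\mid\widetilde X_i],\qquad i=1,2.$$

Informally, this makes two perturbations look alike. Multiplying the density by $1+\xi(X_1+X_2)$ shifts the features. Multiplying it by $1+\xi\psi$ leaves their law intact, and lets the observed value of one feature influence whether the other is recorded. No function of a single coordinate distinguishes the two.

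Now let one random $\xi$ act on all pairs. An additive model sees an apparent change of order $\xi B$ in $Y$, whose standard deviation is of order $\sqrt B$. When $B^{-1/2}\ll|\xi|\ll1$, the false signal hides the true one.

The proofs carry this out at every order, with mechanisms of the following form. They are randomized sequential mechanisms in the sense of Robins and Gill [11], and they satisfy Assumption 2.

**Definition ($\eta$-tilt).** The features are split into blocks. For each sample, an unrecorded number $\xi$ is drawn independently of $X$. Then, independently in each block:

1. One feature is picked uniformly, and the others are masked by fair coins.
2. The picked feature is masked with a probability in $[\frac{1-\eta}2,\frac{1+\eta}2]$. This probability depends only on its index, on $\xi$, and on the incomplete record of the rest of the block.

### 3.2 Depth logarithmic in the mutual information is sufficient

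**Proposition 3.1 (Upper bound).** *Under Assumption 1, for each $L\ge1$ there is a network $f_L$ of the form (2), with weights depending only on $(\Sigma,\beta,\kappa)$, such that under every MAR mechanism*
$$R^2(f^\star)-R^2(f_L)\le 8\kappa\,q^{2L}\big(1+2I(X;M)\big).$$

The weights implement the classical Chebyshev iteration [12]. The information term comes from the change of measure that Russo and Zou [13] use to control selection bias. Under MCAR it vanishes, and the required depth does not depend on $d$.

### 3.3 It is also necessary

**Proposition 3.2 (Lower bound).** *There is an absolute constant $c$ with the following property. Let $\kappa>1$, $k\ge1$, $J\ge3$ and $Q=(2\kappa k\log J)^c$. There are $n\le Q$ and an $n\times n$ covariance $\Gamma$ of condition number $\kappa$ for which the following holds. Let $\Sigma=\operatorname{diag}(\Gamma,\dots,\Gamma)$, with any number of blocks, and let $\beta$ satisfy*
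$$\eta^2:=\kappa nJ\,\frac{\max_j\beta_j^2}{|\beta|^2}\le\frac14 .$$
*Then there is a balanced $\eta$-tilt with $I(X;M)\le J$ under which*
$$\sup_{f\in\mathcal F_k}R^2(f)\le \frac{Q}{q^{2k}J}+4\eta^2 .$$

The condition on $\beta$ asks that the signal be spread over many features. The supremum is taken after the mechanism is fixed, so there is no shift between training and testing.

### 3.4 The cutoff

Both bounds are governed by the product of $q^{2L}$ and the mutual information. Together they give the main result.

**Proposition 3.3 (Cutoff).** *Fix $\kappa>1$ and let $L^\star=\log d/(2\log(1/q))$.*

*(i) Under Assumptions 1 and 2, $R^2(f^\star)-R^2(f_L)\le20\kappa\,q^{2(L-L^\star)}$.*

*(ii) There is a constant $C_\kappa$ such that, for every large $d$, some model satisfying Assumption 1 and some balanced $\eta$-tilt give, as $d\to\infty$,*
$$\eta\to0,\qquad R^2(f^\star)\to\frac{\sqrt\kappa}{1+\sqrt\kappa},\qquad \sup_{f\in\mathcal F_k}R^2(f)\to0\quad\text{for }k=\lfloor L^\star-C_\kappa\log\log d\rfloor .$$
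*In the same model with fair-coin masking, an element of $\mathcal F_1$ has $R^2\ge1/2$.*

*(iii) Among mechanisms with $I(X;M)\le J$, where $J\le d$ and $J\to\infty$, both statements hold with $d$ replaced by $J$ in $L^\star$ and $k$, and with $20$ replaced by $24$.*

For each fixed tolerance below $\sqrt\kappa/(1+\sqrt\kappa)$, the least depth that meets it in all MAR models is therefore $L^\star+O(\log\log d)$. For large $\kappa$, we have $L^\star\approx\frac14\sqrt\kappa\log d$. The architecture (2), of width $d$, is optimal to first order even in comparison with the whole class $\mathcal F_k$.

**Link with the dimension-free bound.** Rescale the model of (ii) so that $\|\Sigma\|=1/2$. Its smallest eigenvalue is then $\nu=1/(2\kappa)$. With $S^{(0)}=Id$, Proposition 3.1 of [4], whose matrix norm is the operator norm, would bound the gap in $R^2$ of the order-$\ell$ Neumann approximation by $(1-\nu)^{2\ell}/\nu^2$. That approximation has depth at most $\ell+2$, so (ii) contradicts the bound for any large fixed $\ell$.

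The proof in [4] replaces $\mathbb E[X_{obs}X_{obs}^\top\mid M]$ by $\Sigma_{obs}$. This step is valid under MCAR, but not under MAR. The formula for the Bayes predictor is unaffected.

## 4 Which models are affected

### 4.1 For any block covariance, only exact computation survives

The sharp constant uses a particular covariance, but the failure itself is generic. Fix any positive definite $n\times n$ matrix $\Gamma$ and any $b\ne0$. In a single block with fair-coin masking, let
$$\mathcal W_k=\{b'\in\mathbb R^n: f^\star_{b'}\in\mathcal F_k\}.$$
This subspace consists of the linear responses whose Bayes predictor can be computed exactly at order $k$. Let $R_k^2$ be the best score for predicting $\langle b,X\rangle$ among the predictors $f^\star_{b'}$ with $b'\in\mathcal W_k$.

**Proposition 4.1 (Exact worst-case limit).** *Let $\Sigma=\operatorname{diag}(\Gamma,\dots,\Gamma)$ and $\beta=(b,\dots,b)$, with $B$ blocks. Then*
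$$\lim_{B\to\infty}\ \inf_{\text{balanced mechanisms}}\ \sup_{f\in\mathcal F_k}R^2(f)=R_k^2 .$$
*If $\mathcal W_k=\{0\}$, the quantity under the limit is $O(\sqrt{\log B/B})$. For $n\ge2$ and Lebesgue-almost every $\Gamma$, we have $\mathcal W_{n-1}=\{0\}$.*

For a generic covariance on blocks of seven features, for example, order seven gives the Bayes predictor. Ensembles of trees of depth six can be driven to $R^2\to0$ in the same model. This holds however weak the correlations are, although weaker ones need more blocks.

### 4.2 Two classical MAR mechanisms need no growth in depth

**Proposition 4.2 (Dimension-free cases).** *Suppose Assumptions 1 and 2 hold.*

*(i) If $P(M\mid X)$ depends only on features that are always observed, a network (2) of depth $L+1$ achieves $R^2(f^\star)-R^2(f)\le8\kappa q^{2L}$.*

*(ii) If the observed set always has the form $\{1,\dots,j\}$, a network (2) of depth $2$ equals $f^\star$.*

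The MAR experiment of [4] falls under (i), which is consistent with its resemblance to the MCAR experiment. Case (ii) is monotone dropout.

## 5 Discussion and conclusion

Under MCAR, small approximation errors in different parts of the input average out. Under MAR, the mask can align them, and $I(X;M)$ measures by how much. Each layer reduces the squared error by a factor $q^2$, so about $\log I(X;M)/(2\log(1/q))$ layers suffice. Our lower bound shows that, in the worst case, learning the weights cannot improve on this number to first order.

These results concern approximation, and we report no experiments. The exponent $c$ given by our proof is large, so the sharp cutoff is an asymptotic statement. Proposition 4.1 shows the same failure at a polynomial rate, already for pairs of features. The lower bounds use block-diagonal covariances, and they do not cover a NeuMiss block followed by a general multilayer perceptron, which has unbounded order. We do not know whether the $\log\log d$ window can be closed.

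## Broader impact

Benchmarks often simulate MAR by letting fully observed features drive the mask. By Proposition 4.2, such benchmarks cannot reveal the effect described here. Sequential data collection, where one optional test influences whether another is ordered, deserves separate evaluation. Our mechanisms are worst cases, and we make no claim about how often they occur in practice.

---

# Supplementary materials

## A Proofs

Let $P_0$ be the law under which $M$ is uniform and independent of $X$. We write $\mathbb E_0$ for its expectation and $\|\cdot\|_p$ for the $L^p(P_0)$ norm, applied to the Euclidean norm in the case of vectors. The functions $\chi_T=\prod_{j\in T}\sigma_j$ form an orthonormal basis for functions of the mask, and *degree* refers to this basis.

In Lemmas 1–4, $\Gamma$ is an $n\times n$ covariance with spectrum in $[1,\kappa]$, and $|b|_\Gamma^2=b^\top\Gamma b$. The matrices $G$ and $\bar G$ are those of a single block with a uniform mask. For every pattern,
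$$\|G\|\le1,\qquad |G\Gamma b|\le|G\Gamma b|_\Gamma\le|b|_\Gamma. \tag{3}$$
The last inequality holds because conditional expectation contracts $L^2$.

For $p\ge2$ and $A\ge1$, a **$(k,p,A)$-certificate** for $b$ is a function $r:\{0,1\}^n\to\mathbb R^n$ such that
$$\mathbb E_0[r\mid M_T]=0\ \text{ for all } |T|\le k,\qquad \mathbb E_0[Gr]=\bar G\Gamma b,\qquad \|r\|_p\le A|b|_\Gamma .$$
It plays the role of a dual polynomial [14]. Lemmas 1 and 2 turn certificates into a mechanism. Lemmas 3 and 4 supply certificates with $A$ close to $q^{-k}$.

### A.1 Proof of Lemma 1

Scores of MAR mechanisms are functions of $\widetilde X$ with zero mean given $X$ [15]. We construct one that imitates the response.

**Lemma 1 (Imitation in one block).** *Suppose $b$ has a $(k,p,A)$-certificate, and put $\Lambda=4en^2A\sqrt{\kappa p}$. There are functions $\ell_j$ of $(\widetilde X_i)_{i\ne j}$, odd in $X$ and bounded by $\Lambda|b|_\Gamma/n$, such that $\psi=\sum_j\sigma_j\ell_j$ satisfies*
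$$\big|\mathbb E_0[g\,(\psi-\langle b,X\rangle)]\big|\le\Lambda e^{-p/2}|b|_\Gamma\|g\|_2\qquad\text{for all }g\in\mathcal F_k .$$

*Proof.* The case $b=0$ is trivial, so assume $|b|_\Gamma=1$. Put $a(m)=G(m)(\Gamma b-r(m))$. Then $a$ vanishes on missing coordinates, $\mathbb E_0a=0$, and $(\Gamma b-\Gamma a)_{obs}=r_{obs}$. By (3), $\|a\|_p\le2A$.

*Exact imitation.* Let $g$ be a function of $\widetilde X_T$ with $|T|\le k$, and let $O=T\cap obs(M)$. Given $M$, the covariance of $X_O$ with $\langle b-a,X\rangle$ is $r_O$. Gaussian conditioning gives
$$\mathbb E_0[g\,\langle b-a,X\rangle\mid M]=\big\langle r(M)_O,\ \Gamma_O^{-1}\,\mathbb E_0[gX_O\mid M]\big\rangle .$$
The set $O$ and the second vector depend only on $M_T$. Since $\mathbb E_0[r\mid M_T]=0$, the right side has mean zero. Thus $\langle a,X\rangle-\langle b,X\rangle$ is orthogonal to $\mathcal F_k$.

*Sequential form.* The coordinate $a_i$ is centered and vanishes when $M_i=1$, so $\mathbb E_0[a_i\mid M_i]=0$. Hence $a_i$ is the sum over $j\ne i$ of the martingale differences
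$$\mathbb E_0[a_i\mid M_i,M_1,\dots,M_j]-\mathbb E_0[a_i\mid M_i,M_1,\dots,M_{j-1}]=\sigma_jc_{ij}(M).$$
Here $c_{ij}$ does not depend on $M_j$, vanishes when $M_i=1$, and satisfies $\|c_{ij}\|_p\le4A$. Therefore $\ell_j^0=\sum_{i\ne j}c_{ij}X_i$ is a function of $(\widetilde X_i)_{i\ne j}$, and $\langle a,X\rangle=\sum_j\sigma_j\ell_j^0$. Independence and $\|X_i\|_p\le\sqrt{\kappa p}$ give
$$\|\ell_j^0\|_p\le\lambda:=4nA\sqrt{\kappa p}.$$

*Clipping.* Let $\ell_j$ be $\ell_j^0$ clipped to $[-e\lambda,e\lambda]$. It is odd in $X$, and $e\lambda=\Lambda/n$. Moreover,
$$\|\ell_j-\ell_j^0\|_2^2\le\frac{\mathbb E_0|\ell_j^0|^p}{(e\lambda)^{p-2}}\le(e\lambda)^2e^{-p}.$$
Summing over $j$ gives $\|\psi-\langle a,X\rangle\|_2\le\Lambda e^{-p/2}$. The Cauchy–Schwarz inequality concludes. ∎

### A.2 Proof of Lemma 2

**Lemma 2 (Amplification across blocks).** *Let $\Sigma=\operatorname{diag}(\Gamma,\dots,\Gamma)$ and $\beta=(b_1,\dots,b_B)$, where each $b_t$ has a $(k,p,A)$-certificate. Suppose $0<J\le e^p$ and*
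$$J\max_t|b_t|_\Gamma^2/V\le\eta^2\le1/4 .$$
*Then there is a balanced $\eta$-tilt with $I(X;M)\le J$ under which every $f\in\mathcal F_k$ satisfies*
$$\operatorname{Cov}(f,Y)^2\le\Big(\frac{14\Lambda^2}{J}+4\eta^2\Big)V\operatorname{Var}f .$$
*In particular, $R^2(f)\le14\Lambda^2/J+4\eta^2$.*

*Proof.* Normalize $V=1$. Write $Y=\sum_tY_t$ according to the blocks and put $w_t=|b_t|_\Gamma$, so that $\sum_tw_t^2=1$. Let $\ell_{t,j}$ and $\psi_t$ be given by Lemma 1, and let $\tau=\sqrt J/\Lambda$.

*The mechanism.* Draw $\xi$ with density $\varphi(\xi)=\tau^{-1}\cos^2(\pi\xi/(2\tau))$ on $[-\tau,\tau]$. If feature $j$ is picked in block $t$, observe it with probability $\frac12(1+\xi n\ell_{t,j})$. Since $|\xi n\ell_{t,j}|\le\sqrt Jw_t\le\eta$, this is an $\eta$-tilt.

Averaging over the picked features shows that, given $\xi$, the law $P_\xi$ of $(X,M)$ satisfies
$$\frac{dP_\xi}{dP_0}=\prod_t(1+\xi\psi_t),\qquad|\xi\psi_t|\le\eta\le\tfrac12 .$$
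This density is a function of $\widetilde X$, so the mixture $P=\int P_\xi\,\varphi(\xi)\,d\xi$ is MAR. The density is bounded above and below, so $\mathcal F_k$ is the same space under all these laws.

Each $\psi_t$ is odd in $X$, and the blocks are independent under $P_0$. The density therefore has mean one given $M$, which shows that the mechanism is balanced. By convexity and the inequality $\mathrm{KL}\le\chi^2$ in each block,
$$I(X;M)=\mathrm{KL}(P\|P_0)\le\tau^2\sum_t\mathbb E_0\psi_t^2\le J .$$

*The covariance at fixed $\xi$.* Let $\mu(\xi)=\mathbb E_\xi f$ and $g_t=\mathbb E_\xi[f\mid\text{block }t]-\mu(\xi)$. The blocks are independent under $P_\xi$. Hence $g_t$ has order at most $k$ within its block, and Bessel's inequality gives
$$\sum_t\|g_t\|_2^2\le2\sum_t\mathbb E_\xi g_t^2\le2\operatorname{Var}_\xi f .$$
Differentiating the product density, and using $\mathbb E_0\psi_t=0$ and $\mathbb E_\xi Y_t=0$, we obtain
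$$\mu'(\xi)=\sum_t\mathbb E_0[g_t\psi_t],\qquad \mathbb E_\xi[fY]=\sum_t\mathbb E_0[g_tY_t(1+\xi\psi_t)] .$$
Put $\delta=\Lambda e^{-p/2}+\eta$. Lemma 1 gives
$$\big|\mathbb E_\xi[fY]-\mu'(\xi)\big|\le\delta\sum_tw_t\|g_t\|_2\le\delta\sqrt{2\operatorname{Var}_\xi f}.$$

*Averaging over $\xi$.* We integrate by parts, as in the van Trees inequality [16]. Since $\varphi(\pm\tau)=0$ and $\int\varphi'^2/\varphi=\pi^2/\tau^2$,
$$|\mathbb E\mu'(\xi)|=\Big|\int(\mu-\mathbb E\mu)\,\varphi'\Big|\le\frac\pi\tau\sqrt{\operatorname{Var}\mu(\xi)} .$$
Now $\operatorname{Var}f=\operatorname{Var}\mu(\xi)+\mathbb E\operatorname{Var}_\xi f$. The last two displays and Cauchy–Schwarz therefore give
$$\operatorname{Cov}(f,Y)^2\le\Big(\frac{\pi^2}{\tau^2}+2\delta^2\Big)\operatorname{Var}f\le\Big(\frac{(\pi^2+4)\Lambda^2}{J}+4\eta^2\Big)\operatorname{Var}f .$$
Finally, $R^2(f)\le2\operatorname{Cov}(f,Y)-\operatorname{Var}f$. Maximizing over $\operatorname{Var}f$ gives the last claim. ∎

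### A.3 Proof of Lemma 3

Let $n\ge4$ be a power of $4$, and let $H$ be the $n\times n$ tensor power of the $4\times4$ matrix $\frac12\mathbf 1\mathbf 1^\top-Id$. It is symmetric and orthogonal, its entries are $\pm n^{-1/2}$, and $H\mathbf 1=\mathbf 1$. Put
$$\Gamma=\frac{\kappa+1}2\,Id+\frac{\kappa-1}2\,H,\qquad C=(\Gamma+\sqrt\kappa\,Id)^{-1},\qquad D=\operatorname{diag}(\sigma). \tag{4}$$
The eigenvalues of $\Gamma$ are $1$ and $\kappa$.

The matrix $U_l=(DH)^{l-1}D$ is symmetric and orthogonal, and has degree at most $l$. Its part of degree exactly $l$ is the symmetric matrix
$$(F_l)_{ii'}=\sum_{\substack{i_1,\dots,i_l\text{ distinct}\\ i_1=i,\ i_l=i'}}\sigma_{i_1}H_{i_1i_2}\sigma_{i_2}\cdots H_{i_{l-1}i_l}\sigma_{i_l}.$$
Finally, let $Z=(D+qH)^{-1}=\sum_{l\ge1}(-q)^{l-1}U_l$. Part (a) below is the Cayley-transform expansion used by Eyre and Milton [17].

**Lemma 3 (Expansion of the observed inverse).**

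*(a) $G=C+2\sqrt\kappa\,CZC$.*

*(b) $\|\mathbb E_0Z\|\le\kappa^{3/2}/\sqrt n$.*

*(c) $\mathbb E_0[ZF_{k+1}]=(-q)^k(Id+\Delta)$, with $\|\Delta\|\le(k+1)^2\kappa^{3/2}/\sqrt n$.*

*Proof.* (a) Fix $v$, and put $u=Gv$ and $u'=\Gamma u-v$. Then $u$ vanishes on $mis$ and $u'$ vanishes on $obs$. For $y=\sqrt\kappa u+u'$ we thus have
$$u=C(y+v),\qquad Dy=\sqrt\kappa u-u'=2\sqrt\kappa\,C(y+v)-y .$$
On both eigenspaces of $H$ one checks that $2\sqrt\kappa\,C-Id=-qH$. Hence $y=2\sqrt\kappa\,ZCv$, which proves (a).

For (b) and (c), we first show that every unit vector $v$ satisfies
$$\|F_lv\|_2\le1,\qquad\|(U_l-F_l)v\|_2\le\frac{l^2}{2\sqrt n}. \tag{5}$$
On $\mathbb R^n$-valued functions of the mask, let $\Pi$ be the orthogonal projection onto the span of the $e_i\chi_T$ with $i\in T$. Then $F_1=U_1$ and
$$F_{l+1}v=D(Id-\Pi)HF_lv,$$
which gives the first bound.

Write $F_lv=\sum_{|T|=l}z_T\chi_T$, where each $z_T$ is supported on $T$. The operator $\Pi H$ acts on $z_T$ by the submatrix $H_{T,T}$, whose norm is at most $l/\sqrt n$. The second bound now follows by induction from
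$$(U_{l+1}-F_{l+1})v=DH(U_l-F_l)v+D\,\Pi HF_lv .$$

We also use
$$\sum_{s\ge0}q^s(1+s)^2=\frac{1+q}{(1-q)^3}\le2\kappa^{3/2}.$$
Since $\mathbb E_0F_l=0$, this and (5) prove (b).

For (c), put $j=k+1$. Orthogonality between degrees gives
$$\mathbb E_0[U_lF_j]=\begin{cases}0,&l<j,\\ Id+\mathbb E_0[U_j(F_j-U_j)],&l=j,\\ \mathbb E_0[(U_l-F_l)F_j],&l>j.\end{cases}$$
By (5), symmetry and Cauchy–Schwarz, each expectation on the right has norm at most $l^2/(2\sqrt n)$. Therefore
$$\|\Delta\|\le\sum_{s\ge0}q^s\frac{(j+s)^2}{2\sqrt n}\le \frac{j^2\kappa^{3/2}}{\sqrt n}.\qquad∎$$

### A.4 Proof of Lemma 4

The clipping in Lemma 1 needs high moments of $F_l$. Hypercontractivity would lose a factor exponential in $l$, and with it the constant in $L^\star$. We use an expansion over partitions instead, as in moment computations for random submatrices [18].

**Lemma 4 (High moments).** *Let $p\ge2$ be even, $l\ge2$ and $N=pl$. If $n\ge(18N^5)^{64}$, then $\big(\mathbb E_0\|F_l\|^p\big)^{1/p}\le n^2$.*

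*Proof.* It suffices to show $\|\Phi\|_p\le n$ for each entry $\Phi=(F_l)_{ii'}$. Minkowski's inequality in $L^{p/2}$ then bounds the Frobenius norm.

*Expansion.* Arrange $N$ *slots* in $p$ rows of length $l$. A *link* is a pair of consecutive slots in a row. For a labeling $x$ of the slots by $\{1,\dots,n\}$, let $\omega(x)$ be the product of the signs $\sqrt nH_{x_\alpha x_\gamma}$ over all links $\{\alpha,\gamma\}$, multiplied by the indicator that every row starts at $i$ and ends at $i'$.

For a nonempty set $S$ of slots, let $\phi(S)=1$ if $|S|$ is even and $S$ meets each row at most once, and let $\phi(S)=0$ otherwise. Then
$$\mathbb E_0\Phi^p=n^{(p-N)/2}\sum_x\omega(x)\prod_{S\text{ level set of }x}\phi(S).$$

By Möbius inversion, $\phi(S)=\sum_{\mathcal P}\prod_{S'\in\mathcal P}\theta(S')$, where $\mathcal P$ ranges over the partitions of $S$ and
$$\theta(S)=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{S'\in\mathcal P}\phi(S').$$
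We have $\theta(S)=0$ for odd $|S|$, and $\theta(S)=\phi(S)$ for $|S|=2$. Counting ordered partitions gives $|\theta(S)|\le|S|^{|S|}\le N^{|S|}$. Substituting,
$$\mathbb E_0\Phi^p=n^{p/2}\sum_{\mathcal P}n^{|\mathcal P|-N/2}\,\bar\omega(\mathcal P)\prod_{S\in\mathcal P}\theta(S). \tag{6}$$
Here $\mathcal P$ ranges over the partitions of all slots, and $\bar\omega(\mathcal P)$ is the mean of $\omega$ when the classes receive independent uniform labels.

In a nonzero term, every class is either a *pair* of slots from different rows or a *large* class of size at least $4$. Let $u$ be the number of slots in large classes. Then $|\mathcal P|-N/2\le-u/4$ and $\prod_S|\theta(S)|\le N^u$.

*Cancellation.* Consider a link whose two slots both belong to pairs. Call it *double* if their partners also form a link, and *single* otherwise. Since partners lie in different rows, a single link is the only link joining its two pairs. Let $s$ be the number of single links.

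Select single links greedily. After each selection, discard all links that touch one of its two pairs, or a pair linked to one of them. Each pair meets at most four links, so this concerns at most $8$ pairs and $32$ links. We therefore select at least $s/32$ links, and pairs belonging to different selected links are distinct and unlinked.

Fix the labels of all remaining classes. Up to a constant of modulus at most one, the conditional mean of $\omega$ is a product with one factor per selected link. Each factor has the form $n^{-2}y^\top(\sqrt nH)z$, where the entries of $y$ and $z$ lie in $[-1,1]$. It is therefore at most $n^{-1/2}$ in modulus, and $|\bar\omega(\mathcal P)|\le n^{-s/64}$.

With $t=u+s$, the summand in (6) is thus at most $(Nn^{-1/64})^t$ in modulus.

*Counting.* Cut all links that are not double. There are at most $s+2u\le2t$ of them, so the rows break into at most $p+2t$ runs. A slot of a large class is a run by itself. Along any other run, the partners are consecutive and distinct, so they move monotonically along a row.

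Describe each run by three items:

- its length;
- its type, which is large, forward or backward;
- one slot, namely the first slot of its large class or the partner of its first slot.

These records, listed in reading order, determine $\mathcal P$. The list can be padded to length $p+2t$ without ambiguity, because the true lengths sum to $N$. Hence at most $(3N^2)^{p+2t}$ contributing partitions have a given $t$, and
$$\mathbb E_0\Phi^p\le(3N^2\sqrt n)^p\sum_{t\ge0}\big(9N^5n^{-1/64}\big)^t\le2\,(3N^2\sqrt n)^p\le n^p.\qquad∎$$

### A.5 Proof of Proposition 3.1

Let $[\lambda,\kappa\lambda]$ contain the spectrum of $\Sigma$, and hence that of every $\Sigma_{obs}$. Let $P_L(z)=\prod_{j=1}^L(1-\gamma_jz)$ be the Chebyshev polynomial of this interval, normalized by $P_L(0)=1$. The $\gamma_j$ are positive, and $|P_L|\le2q^L$ on the interval [12]. In (2), take
$$W_j=\frac{\gamma_j}{\gamma_{j+1}}(Id-\gamma_{j+1}\Sigma)\quad(j<L),\qquad W_L=\gamma_L\Sigma,\qquad w=\beta .$$
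The vectors $u_j=\gamma_j(h_{j-1})_{obs}$ satisfy $u_j=(Id-\gamma_j\Sigma_{obs})u_{j-1}+\gamma_jx_{obs}$, with $u_0=0$. Thus $\Sigma_{obs}^{-1}x_{obs}-u_L=P_L(\Sigma_{obs})\Sigma_{obs}^{-1}x_{obs}$, and
$$f^\star-f_L=\beta_{mis}^\top\Sigma_{mis,obs}\,P_L(\Sigma_{obs})\,\Sigma_{obs}^{-1}X_{obs}.$$

Under the product $P_X\otimes P_M$ of the marginals, and given $M$, this is a centered Gaussian variable. Its variance is at most
$$4q^{2L}\beta_{mis}^\top\Sigma_{mis,obs}\Sigma_{obs}^{-1}\Sigma_{obs,mis}\beta_{mis}\le4q^{2L}\kappa\lambda|\beta|^2\le s^2:=4\kappa q^{2L}V .$$
Put $\zeta=(f^\star-f_L)^2/(4s^2)$. Then $\mathbb E_{P_X\otimes P_M}e^\zeta\le\sqrt2$, and the Donsker–Varadhan inequality gives
$$\mathbb E\zeta\le I(X;M)+\log\mathbb E_{P_X\otimes P_M}e^\zeta\le I(X;M)+\tfrac12 .$$
Multiplying by $4s^2/V$ proves the claim. ∎

### A.6 Proof of Proposition 3.2

Let $p$ be the smallest even integer with $p\ge\log J$, and put $N=p(k+1)$. Let $n$ be the smallest power of $4$ such that
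$$n\ge\max\big\{(18N^5)^{64},\ 4(k+1)^4\kappa^3\big\}.$$
Take $\Gamma$ from (4). By Lemma 3(c), the matrix $K=\mathbb E_0[ZF_{k+1}]$ is invertible, with $\|K^{-1}\|\le2q^{-k}$. For any $b\in\mathbb R^n$, set
$$r=\frac1{2\sqrt\kappa}\,C^{-1}F_{k+1}K^{-1}C^{-1}\bar G\Gamma b .$$

This function is homogeneous of degree $k+1$, so $\mathbb E_0[r\mid M_T]=0$ for $|T|\le k$. Lemma 3(a) gives $\mathbb E_0[Gr]=\bar G\Gamma b$. By (3), Lemma 4 and $\|C^{-1}\|\le2\kappa$,
$$\|r\|_p\le4\kappa^{3/2}n^2q^{-k}|b|_\Gamma .$$
Every $b$ therefore has a certificate, and the corresponding constant in Lemma 1 is $\Lambda=16e\,n^4\kappa^2\sqrt p\,q^{-k}$.

Each block of $\beta$ satisfies $|b_t|_\Gamma^2\le\kappa n\max_j\beta_j^2$, and $V\ge|\beta|^2$. Lemma 2 thus applies with the stated $\eta$. Finally, $p\le3\log J$, so both $n$ and $14\Lambda^2q^{2k}$ are at most $(2\kappa k\log J)^c$ for an absolute constant $c$. ∎

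### A.7 Proof of Proposition 3.3

(i) Apply Proposition 3.1 with $I(X;M)\le d\log2$ and $q^{2L^\star}=1/d$.

(ii) Any model can be *padded* with independent standard Gaussian features that have zero coefficients and fair-coin masks. Averaging a predictor over the new features preserves its order and does not increase its risk. Padding therefore changes neither $\sup_{\mathcal F_k}R^2$, nor $R^2(f^\star)$, nor $I(X;M)$. It also preserves the condition number when the spectrum contains $1$, as it does here.

Take $C_\kappa=(2c+1)/\log(1/q)$, the stated $k$, and $J=d/(\log d)^{2c+1}$. Then $n\le Q=O((\log d)^{2c})$. Let $d'$ be the largest multiple of $n$ not exceeding $d$. Apply Proposition 3.2 in dimension $d'$ with $\beta=\mathbf 1$, and pad to dimension $d$. We obtain
$$\eta^2=\frac{\kappa nJ}{d'}=O\Big(\frac1{\log d}\Big),\qquad q^{-2k}\le\frac d{(\log d)^{4c+2}},\qquad\frac Q{q^{2k}J}=O\Big(\frac1{\log d}\Big).$$
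Hence $\sup_{\mathcal F_k}R^2\to0$.

The block size chosen in A.6 tends to infinity, so Lemma 3(a,b) gives $\|\bar G-C\|\to0$. Since $\Gamma\mathbf 1=\kappa\mathbf 1$, equation (1) yields
$$R^2(f^\star)=\frac\kappa n\,\mathbf 1^\top\bar G\mathbf 1\longrightarrow\frac\kappa{\kappa+\sqrt\kappa}=\frac{\sqrt\kappa}{1+\sqrt\kappa}.$$

Under fair-coin masking, the predictor $\sum_{j\le d'}\bar M_jX_j$ has risk $\frac14V+\frac14\sum_{j\le d'}\Sigma_{jj}$. This is at most $V/2$, because $V=\kappa d'$.

(iii) The upper bound is again Proposition 3.1. For the lower bound, apply (ii) in dimension $\lceil J\rceil$ and pad to dimension $d$. The mutual information is at most $\lceil J\rceil\log2$, which is at most $J$ for large $J$. ∎

### A.8 Proof of Proposition 4.1

Rescale $\Gamma$ so that its smallest eigenvalue is $1$. Let $G_{>k}$ be the part of $G$ of degree greater than $k$, and put $K=\mathbb E_0[G_{>k}^2]=\mathbb E_0[GG_{>k}]$.

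*The space $\mathcal W_k$.* We claim that $\Gamma\mathcal W_k=\ker K$. As $G_{>k}$ is symmetric, $\Gamma b'\in\ker K$ exactly when $G\Gamma b'$ has degree at most $k$.

If $f^\star_{b'}\in\mathcal F_k$, then $\mathbb E_0[f^\star_{b'}X\mid M]=\Gamma G\Gamma b'$ has degree at most $k$. Conversely, suppose $G\Gamma b'$ has degree at most $k$. Its $i$th coordinate vanishes when $\bar m_i=0$, so each monomial in its multilinear expansion in $\bar m$ contains $\bar m_i$. Hence $f^\star_{b'}\in\mathcal F_k$, which proves the claim.

Since $\bar G$ is positive definite, $[u,v]=u^\top\Gamma\bar G\Gamma v$ is an inner product. Write $b=b'+b''$, with $b'\in\mathcal W_k$ and $b''$ orthogonal to $\mathcal W_k$ for this product. By (1), the predictor $f^\star_u$ has score $([b,b]-[b-u,b-u])/|b|_\Gamma^2$. Therefore $R_k^2=[b',b']/|b|_\Gamma^2$.

*Lower bound.* Split $\beta=\beta'+\beta''$ and $Y=Y'+Y''$ accordingly. The predictor $f^\star_{\beta'}$ lies in $\mathcal F_k$. By (1), it has score $R_k^2$ under every balanced mechanism.

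*Upper bound.* If $b''=0$, then $R_k^2$ is the Bayes score and we are done. Otherwise, $\bar G\Gamma b''$ is orthogonal to $\ker K$ in the Euclidean sense, so it equals $Kz$ for some $z$. The function $r=G_{>k}z$ is then a $(k,p,A)$-certificate for $b''$, with $A$ independent of $p$ and $B$.

For large $B$, apply Lemma 2 to $\beta''$ with $J=\sqrt{B\log B}$, $p=\log B$ and $\eta^2=J/B$. Here $\Lambda^2=O(\log B)$. Under the resulting balanced mechanism, every $f\in\mathcal F_k$ satisfies
$$\operatorname{Cov}(f,Y'')^2\le O\big(\sqrt{\log B/B}\big)\,V\operatorname{Var}f .$$
By (1), it also satisfies
$$\operatorname{Cov}(f,Y')^2=\operatorname{Cov}(f,f^\star_{\beta'})^2\le R_k^2\,V\operatorname{Var}f .$$
Hence $R^2(f)\le R_k^2+o(1)$, uniformly in $f$. When $b'=0$, the first bound gives the stated rate.

*Generic covariances.* For $k=n-1$, we have $\mathcal W_k=\{0\}$ exactly when the matrix $\mathbb E_0[G\chi_{\{1,\dots,n\}}]$ is invertible. Its determinant is a rational function of $\Gamma$, so it suffices to find one $\Gamma$ where it is nonzero.

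Take $\Gamma=Id-\epsilon E$ with $E=\mathbf 1\mathbf 1^\top-Id$, and let $S=\operatorname{diag}(\bar m)$. For small $\epsilon$, we have $G=\sum_{l\ge0}\epsilon^lS(ES)^l$. The first term of degree $n$ occurs at $l=n-1$, where it counts Hamiltonian paths. Thus
$$\mathbb E_0[G\chi_{\{1,\dots,n\}}]=2^{-n}(n-2)!\,\epsilon^{n-1}E+O(\epsilon^n).$$
The eigenvalues of $E$ are $n-1$ and $-1$, so this matrix is invertible for small $\epsilon\ne0$. ∎

### A.9 Proof of Proposition 4.2

(i) Let $O$ be the set of always-observed features, and write $X_{O^c}=\Theta X_O+U$ with $U$ independent of $X_O$. Then $U$ is independent of $(X_O,M)$. Its precision matrix is a principal submatrix of $\Sigma^{-1}$, so its condition number is at most $\kappa$.

Let $W'_1,\dots,W'_L$ be the weights of Proposition 3.1 for predicting $\langle\beta_{O^c},U\rangle$ from the masked $U$, and let $h'_j$ be the corresponding layers. Put $W'_0=0$. In blocks indexed by $(O,O^c)$, set
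$$W_j=\begin{pmatrix}0&0\\-\Theta&W'_{j-1}\end{pmatrix}\quad(1\le j\le L),\qquad W_{L+1}=\begin{pmatrix}0&0\\\Theta&W'_L\end{pmatrix},\qquad w=\beta .$$
By induction, $h_j=(x_O,h'_{j-1})$ for $1\le j\le L$. The output is therefore $\langle\beta_O+\Theta^\top\beta_{O^c},x_O\rangle$ plus the output of the network for $U$. The Bayes predictor splits in the same way. Proposition 3.1, with $I(U;M)=0$ and $\operatorname{Var}\langle\beta_{O^c},U\rangle\le V$, gives the bound.

(ii) Let $\Sigma=\Omega\Omega^\top$ with $\Omega$ lower triangular. Take $W_1=\Omega^{-1}-Id$, $W_2=\Omega$ and $w=\beta$. Since $obs$ is an initial segment, $h_1=(\Omega_{obs}^{-1}x_{obs},0)$. The network thus fills the missing entries with
$$\Omega_{mis,obs}\Omega_{obs}^{-1}x_{obs}=\Sigma_{mis,obs}\Sigma_{obs}^{-1}x_{obs},$$
and its output is $f^\star$. ∎
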